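\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\reg}{regret}
\newcommand{\gopt}{\gamma_{opt}}
\newcommand{\bopt}{\beta_{opt}}

\title{Regret-optimal measurement-feedback control\\ with unknown future sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon measurement-feedback control of a known linear plant whose sensor matrices are revealed one step at a time, as happens when packets are lost. The regret-optimal controller of Goel and Hassibi, which competes against the $H_2$-optimal offline controller, uses all the sensor matrices in advance. We determine how far this requirement can be relaxed. For $H_2$ and $H_\infty$ control it can be dropped at no cost. For regret it cannot: in a fixed five-state plant with suitable sensor gains, not knowing which of two packets will be lost multiplies the optimal regret by an arbitrarily large factor. In general, suppose that regret $\gamma^2$ per unit of disturbance energy is achievable when the sensors are known, and that the offline benchmark has regret at most $\beta^2$ against a clairvoyant controller. Over time-varying plants with $n\ge7$ states and horizon $T\ge16$, the minimax regret with unknown future sensors is
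\[
\Theta\big(\gamma^2+\beta\min\{\beta,\ \gamma n,\ \gamma\log T\}\big).
\]
The upper bound is attained by a controller which is linear in the measurements and knows neither $\beta$ nor $\gamma$. The lower bound uses only packet losses and applies to nonlinear and randomized controllers.
\end{abstract}

\section{Introduction}

A measurement-feedback controller regulates a state $x$, driven by a disturbance $w$, using observations $y_t=C_tx_t+v_t$. In a networked system the controller usually knows which sensors have reported so far, but not which will report next. In $H_2$ control this causes no difficulty. The feedback gain does not depend on the sensors, and the Kalman filter needs $C_t$ only at time $t$.

Goel and Hassibi \cite{gh21} proposed a different design criterion. They observed that no offline measurement-feedback controller is best on every disturbance, and chose the $H_2$-optimal offline controller $K_{nc}$ as a benchmark. Through a reduction to the Nehari problem they obtained a causal linear controller whose regret against $K_{nc}$ is at most $\gopt^2(\|w\|^2+\|v\|^2)$, with $\gopt$ as small as possible. Their motivation is control in changing environments, and their model is time-varying. However, their Nehari problem is built from the entire sequence $C_0,\ldots,C_{T-1}$.

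It is natural to hope for a recursive version of this controller which, like the Kalman filter, accepts the sensor matrices as they arrive and loses at most a constant factor. We show that no such version exists, and we find the best possible guarantee up to universal constants. The guarantee is governed by a number $\bopt$ which measures how far the offline measurement-feedback controllers are from matching a clairvoyant controller that sees $w$.

\subsection{Contributions of this paper}

We call a causal controller \emph{uninformed} if it learns $C_t$ only at time $t$. All of our results concern a known plant over a finite horizon. We make three contributions.

First, we separate the criterion of \cite{gh21} from its closest relatives. A classical completion argument shows that one uninformed controller is exactly $H_\infty$-optimal for every sensor sequence, and that another is exactly optimal for regret against the clairvoyant controller (Theorem \ref{thm:hinf}). For regret against $K_{nc}$, we give a plant with five states and two loss patterns such that $\gopt^2\le4\epsilon^2$ for both, while every uninformed controller has regret level at least $\epsilon/4$ for one of them (Theorem \ref{thm:example}).

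Second, for every plant with $n$ states we construct an uninformed controller whose regret level on every sensor sequence is at most
\[
5\gopt^2+7\bopt\min\{\bopt,\Lambda\gopt\},\qquad \Lambda=\min\{4\pi n,\lceil\log_2T\rceil\}
\]
(Theorem \ref{thm:upper}).

Third, and most importantly, we show that this bound is tight in all four parameters simultaneously when $n\ge7$ and $T\ge16$ (Theorem \ref{thm:lower}). The lower bound uses a scalar input and a known scalar sensor whose packets may be lost. It is a worst-case statement: the plants are time-varying, and the sensor gains vary widely in size. It follows that, in the regime $\beta\ge\Lambda\gamma$, ordinary LQG control is minimax optimal among uninformed controllers up to a constant factor.

\subsection{Related work}

The closest work is \cite{gh21} and its extension by Hajar, Sabag and Hassibi \cite{hsh23}, who allow an arbitrary linear benchmark and give an infinite-horizon state-space solution for the $H_2$ benchmark. The corresponding filtering problem is solved in \cite{sh22}. Regret against the clairvoyant controller is treated in \cite{gh22}, which also contains impossibility results for competitive ratio and pathlength regret. All of these papers take the sensor model as given in advance. Regret under model uncertainty is studied in \cite{ls23,mar23}, and online control with unknown time-varying dynamics in \cite{min21}. Estimation and control with packet losses are well understood for stochastic disturbances \cite{sin04,sch07}. We are not aware of earlier upper or lower bounds on regret against $K_{nc}$ with unknown future sensors.

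We use several classical tools. Theorem \ref{thm:hinf} is the row-by-row proof of Arveson's distance formula \cite{arv75} from Parrott's theorem \cite{par78}; our only addition is to observe that it never consults a future sensor or a target performance level. The logarithmic growth of triangular truncation is due to Kwapie\'n and Pe{\l}czy\'nski \cite{kp70}. The other half of our Lemma \ref{lem:trunc} is a time-varying counterpart of the bound on the $H_\infty$ norm by Hankel singular values \cite{glo84}.

\section{Preliminaries}

For $t=0,\ldots,T-1$, where $T\ge2$, let
\[
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad y_t=C_tx_t+v_t,
\]
with $x_t,w_t\in\mathbb R^n$ and $x_0=0$. The cost is
\[
\sum_{t=1}^{T}x_t^\top Q_tx_t+\sum_{t=0}^{T-1}\|u_t\|^2,\qquad Q_t\succ0.
\]
We write $d=(w,v)$. Norms are Euclidean for vectors and spectral for matrices. For a block matrix $H$, we write $H_t$ for block row $t$ and $H_{\le t}$ for the block rows up to $t$.

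\subsection{Informed and uninformed controllers}

The \emph{plant} is the sequence of matrices $A_t,B_{u,t},B_{w,t},Q_t$, and is always known. The \emph{schedule} is $C=(C_0,\ldots,C_{T-1})$. Losing the packet at time $t$ means replacing $C_t$ by zero.

An \emph{informed} controller chooses $u_t$ from $y_0,\ldots,y_t$ and the whole schedule. An \emph{uninformed} controller chooses $u_t$ from $y_0,\ldots,y_t$ and $C_0,\ldots,C_t$. Both may be nonlinear and may use private randomness. We call a controller \emph{linear} if it is deterministic and, for each fixed schedule, linear in $y$.

\subsection{The input-output approach}

As in \cite{gh21}, write the cost as $\|Fu+Gw\|^2+\|u\|^2$ and the observations as $y=Ju+Lw+v$. Only $J$ and $L$ depend on the schedule. Factor $I+F^\top F=\Delta^\top\Delta$ with $\Delta$ block lower triangular, and put
\[
z=\Delta u,\qquad Hd=-\Delta^{-\top}F^\top Gw,\qquad Zd=(I+FF^\top)^{-1/2}Gw,
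\]
using the symmetric square root. Completing the square gives
\begin{equation}\label{eq:cost}
\cost=\|z-Hd\|^2+\|Zd\|^2 .
\end{equation}
Choosing $u$ causally is equivalent to choosing $z$ causally.

A controller can subtract the effect of its past inputs from $y$, and so observes $Lw+v$. Let $\Pi_t$ be the orthogonal projection onto the span of the rows of $[L\ \ I]$ up to time $t$, and let $\Pi=\Pi_{T-1}$. The observations up to time $t$ carry the same information as $\Pi_td$. Crucially, \emph{$\Pi_t$ depends on the schedule only through $C_0,\ldots,C_t$}.

The clairvoyant controller is $z=Hd$. The LQG controller is $z_t=H_t\Pi_td$, which is uninformed. The benchmark $K_{nc}$ of \cite{gh21} applies
\[
u=-(I+F^\top F)^{-1}F^\top GL^\top(I+LL^\top)^{-1}(Lw+v),
\]
that is, $z=H\Pi d$. Define
\[
e=z-H\Pi d,\qquad D=H(I-\Pi).
\]
By \eqref{eq:cost}, the regret of any controller against $K_{nc}$ on the instance $d$ is
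\begin{equation}\label{eq:reg}
\reg=\|e-Dd\|^2-\|Dd\|^2=\|e\|^2-2\langle e,Dd\rangle .
\end{equation}

If $\xi=\xi(d)$ is a linear function of $d$, we write $\hat\xi=\xi(\Pi d)$ and $\tilde\xi=\xi-\hat\xi$. These are the smoothed estimate and its error when $d$ is standard Gaussian. We use variances and covariances under this distribution to compute projections; the actual disturbances are arbitrary.

\subsection{Regret-optimal control with unknown future sensors}

The \emph{regret level} $\rho(K,C)$ of a controller $K$ on a schedule $C$ is the least $r\ge0$ such that $\mathbb E[\reg]\le r\|d\|^2$ for all $d$, or $\infty$ if there is no such $r$. The expectation is over the controller's randomness.

\begin{problem}[Known sensors \cite{gh21}]
Given $C$, find $\gopt^2(C)=\inf_K\rho(K,C)$, where $K$ ranges over informed linear controllers.
\end{problem}

Let $\bopt(C)=\|D\|$. The excess cost of $K_{nc}$ over the clairvoyant controller is $\|Dd\|^2\le\bopt^2\|d\|^2$. No offline measurement-feedback controller achieves a smaller constant, since it cannot distinguish $d$ from $-d$ when $\Pi d=0$.

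\begin{problem}[Unknown future sensors]
Given $n,T$ and $\beta,\gamma>0$, determine
\[
\mathcal R(n,T,\beta,\gamma)=\sup_{\text{plants}}\ \inf_{K\text{ uninformed}}\ \sup\{\rho(K,C):\ \gopt(C)\le\gamma,\ \bopt(C)\le\beta\}.
\]
The plants have $n$ states, horizon $T$ and any number of inputs and measurements. An empty supremum is zero.
\end{problem}

\subsection{The Nehari problem}

Let $W$ be a strictly block upper triangular matrix. Its \emph{corner} $W^{(\tau)}$ consists of the blocks $W_{st}$ with $s\le\tau<t$. We use three classical facts.
\begin{itemize}
\item \emph{Parrott's theorem} \cite{par78}. For matrices $P_1,P_2,P_3$ of compatible sizes,
\[
\min_X\left\|\begin{bmatrix}P_1&P_2\\X&P_3\end{bmatrix}\right\|
=\max\left\{\left\|\begin{bmatrix}P_1&P_2\end{bmatrix}\right\|,\ \left\|\begin{bmatrix}P_2\\P_3\end{bmatrix}\right\|\right\}.
\]
\item \emph{Arveson's formula} \cite{arv75}. The minimum of $\|W+X\|$ over block lower triangular $X$ is $\max_\tau\|W^{(\tau)}\|$.
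\item \emph{Hilbert's inequality} \cite{hlp52}. The kernel $1/(x+y)$ on $L^2(0,\infty)$ and the matrix $(1/(i+j-1))_{i,j\ge1}$ both have norm $\pi$.
\end{itemize}

\section{Uninformed measurement-feedback controllers}

We begin with two criteria for which knowledge of the future sensors has no value.

\begin{theorem}\label{thm:hinf}
For every plant there is an uninformed linear controller which, on every schedule, minimizes $\sup_{d\ne0}\mathbb E[\cost]/\|d\|^2$ over all informed controllers. The same holds, with a different controller, when the cost is replaced by the regret against the clairvoyant controller.
\end{theorem}

\begin{proof}
We choose $z_t=X_td$, with $X_t=X_t\Pi_t$, one block row at a time. Put
\[
\Phi_{-1}=Z,\qquad \Phi_t=\begin{bmatrix}\Phi_{t-1}\\X_t-H_t\end{bmatrix},\qquad
\delta_t=\left\|\begin{bmatrix}Z\\H_{\le t}\end{bmatrix}(I-\Pi_t)\right\|.
\]
Split the domain into the range and the kernel of $\Pi_t$. The last block row of $\Phi_t$ is free on the range. On the kernel all of $X_0,\ldots,X_t$ vanish, so $\Phi_t$ has norm $\delta_t$ there. Parrott's theorem gives an $X_t$ with $\|\Phi_t\|=\max\{\|\Phi_{t-1}\|,\delta_t\}$. This choice involves only $C_0,\ldots,C_t$. By \eqref{eq:cost}, the resulting controller has worst-case normalized cost $\max\{\|Z\|,\delta_0,\ldots,\delta_{T-1}\}^2$.

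Conversely, every controller pays at least $\|Zd\|^2$. If $\Pi_td=0$, then $z_{\le t}$ has the same distribution under $d$ and $-d$, so on one of them the expected cost is at least $\|Zd\|^2+\|H_{\le t}d\|^2$. This proves optimality. For regret against the clairvoyant controller, repeat the argument with $Z=0$.
\end{proof}

Our examples all have the following form. Specify at each time a scalar \emph{target} $\zeta_t$ and a scalar sensor signal, both linear in $w_0,\ldots,w_{t-1}$. Suppose that for each $t$ the map from $w_0,\ldots,w_{t-1}$ to the targets and sensor signals at times $\ge t$ has rank at most $n-1$. Then these signals are the outputs of an uncontrolled time-varying system with $n-1$ states: the state is the past input modulo the kernel of that map \cite{dv98}. Append one more state,
\[
r_{t+1}=u_t-\sqrt2\,\zeta_t,
\]
and take $Q_t=I$. Since $r_{t+1}^2+u_t^2=(\sqrt2u_t-\zeta_t)^2+\zeta_t^2$, we have
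\[
z=\sqrt2\,u,\qquad Hd=\zeta,\qquad e=z-\hat\zeta,\qquad Dd=\tilde\zeta .
\]
Unspecified targets and sensor signals are zero. Multiplying all targets by $\alpha>0$ multiplies $\gopt$ and $\bopt$ by $\alpha$, and the achievable regret levels by $\alpha^2$.

\begin{theorem}\label{thm:example}
There is a time-varying plant with $n=T=5$ and a scalar input with the following property. For every $0<\epsilon\le1$ there are two scalar schedules $C^+,C^-$, differing only in which of two packets is lost, such that $\gopt^2(C^\pm)\le4\epsilon^2$, while every uninformed controller $K$ satisfies
\[
\max\{\rho(K,C^+),\rho(K,C^-)\}\ge\epsilon/4 .
\]
\end{theorem}

\begin{proof}
The plant stores four coordinates $\xi_1,\xi_2,\xi_+,\xi_-$ of $w_0$. The targets and sensor signals are
\[
\begin{array}{c|cccc}
t&1&2&3&4\\\hline
\text{target}&\xi_1&\xi_2&\xi_1+\xi_2+\xi_+&\xi_1-\xi_2+\xi_-\\
\text{sensor}&0&\epsilon\xi_1&\xi_+/\epsilon&\xi_-/\epsilon
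\end{array}
\]
For $\sigma=\pm1$, the schedule $C^\sigma$ delivers the reading of $\xi_\sigma$ and loses that of $\xi_{-\sigma}$. Then
\[
|\hat\xi_1|\le\epsilon\|\Pi d\|,\qquad |\tilde\xi_\sigma|\le\epsilon\|(I-\Pi)d\|,\qquad \hat\xi_2=\hat\xi_{-\sigma}=0 .
\]

An informed controller takes $e_1=-\hat\xi_1$ and $e_2=-\sigma\hat\xi_1$. It takes $e_t=\hat\xi_1$ at the time when $\xi_\sigma$ is read, and $e_t=0$ at the remaining times. This is causal, because $z_1=0$ and $\hat\xi_1$ is known at time $2$. The terms in $\tilde\xi_1$ and $\tilde\xi_2$ cancel, leaving $\langle e,Dd\rangle=\hat\xi_1\tilde\xi_\sigma$. By \eqref{eq:reg},
\[
\reg=3\hat\xi_1^2-2\hat\xi_1\tilde\xi_\sigma\le4\epsilon^2\|d\|^2 .
\]

Now let $K$ be uninformed, with finite regret level on both schedules. The instance $d=0$ shows that $z_1=0$ almost surely when $y_0=y_1=0$. Under $C^\sigma$ take $d=d'+d''$, with nonzero coordinates
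\[
d':\ (\xi_1,v_2)=(2\epsilon,2),\qquad
d'':\ (\xi_1,v_2,\xi_2,\xi_{-\sigma})=(1,-\epsilon,-\sigma,-2).
\]
Then $\Pi d=d'$, $\|d\|^2\le15$ and $Dd=(0,1,-\sigma,0,0)$. Hence
\[
\reg\ge-2\langle e,Dd\rangle=4\epsilon+2\sigma z_2 .
\]
Nothing seen by time $2$ depends on $\sigma$. For one of the two signs, the expected regret is therefore at least $4\epsilon\ge\epsilon\|d\|^2/4$.
\end{proof}

A finite preview of the schedule does not remove this obstruction, since any number of idle steps can be inserted between times $2$ and $3$. Neither does time invariance of the plant. Feed four coordinates of each $w_t$ through a shift register of length four, and give stage $j$ its own input and the $j$th target above. This plant is time-invariant, with nilpotent $A$ and $n=20$. If only the two readings concerning $w_0$ are delivered, the proof applies unchanged.

\section{Derivation of a minimax uninformed controller}

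Our controller chooses at each step between the LQG action and the action of the second controller of Theorem \ref{thm:hinf}. The former stays within $\Lambda\gopt$ of the benchmark in operator norm, and the latter within $(\gopt^2+\bopt^2)^{1/2}$. Neither number is known in advance, but a comparison of two running norms suffices.

\begin{theorem}\label{thm:upper}
Let $\Lambda=\min\{4\pi n,\lceil\log_2T\rceil\}$. For every plant there is an uninformed linear controller $K$ such that, on every schedule $C$,
\[
\rho(K,C)\le5\gopt^2+7\bopt\min\{\bopt,\Lambda\gopt\}.
\]
The LQG controller has regret level at most $\Lambda^2\gopt^2+\Lambda\bopt\gopt$.
\end{theorem}

We first bound a triangular matrix in terms of its corners. Let $\|\cdot\|_*$ denote the nuclear norm.

\begin{lemma}\label{lem:trunc}
If $W$ is strictly block upper triangular with $T$ block rows, then
\[
\|W\|\le\lceil\log_2T\rceil\max_\tau\|W^{(\tau)}\|
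\qquad\text{and}\qquad
\|W\|\le2\pi\max_\tau\|W^{(\tau)}\|_* .
\]
\end{lemma}

\begin{proof}
Removing the middle corner leaves a direct sum of two triangular matrices, each with at most $\lceil T/2\rceil$ block rows. The first bound follows by induction.

For the second, let $f,g$ be unit vectors and put $\mu_t=\|f_t\|^2+\|g_t\|^2$. By continuity we may assume that all $\mu_t>0$. Partition $[0,2]$ into consecutive intervals $I_t$ of lengths $\mu_t$, with midpoints $c_t$. Let $X^{(\tau)}$ have blocks $f_sg_t^\top/(c_t-c_s)$ for $s\le\tau<t$. By telescoping,
\[
f^\top Wg=\sum_\tau(c_{\tau+1}-c_\tau)\,\langle W^{(\tau)},X^{(\tau)}\rangle ,
\]
with the trace inner product. By Jensen's inequality, block $(s,t)$ of $X^{(\tau)}$ has norm at most
\[
\frac{\sqrt{\mu_s\mu_t}}{c_t-c_s}\le\frac1{\sqrt{\mu_s\mu_t}}\int_{I_s}\int_{I_t}\frac{dy\,dx}{y-x}.
\]
The numbers on the right form a compression of the kernel $1/(y-x)$, with $x$ and $y$ on opposite sides of the right endpoint of $I_\tau$. Hilbert's inequality gives $\|X^{(\tau)}\|\le\pi$. Finally, $\sum_\tau(c_{\tau+1}-c_\tau)\le2$.
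\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\gamma=\gopt$ and $\beta=\bopt$. A linear controller has $e=Ed$ with $E=E\Pi$. Since $2\|\Pi d\|\|(I-\Pi)d\|\le\|d\|^2$, identity \eqref{eq:reg} gives
\begin{equation}\label{eq:E}
\rho\le\|E\|^2+\beta\|E\| .
\end{equation}

\emph{The LQG controller.} Its error matrix $E^0$ has block rows $H_s(\Pi_s-\Pi)$. Decompose the range of $\Pi$ into the ranges of $\Pi_t-\Pi_{t-1}$, where $\Pi_{-1}=0$. Then $E^0$ is strictly block upper triangular, with corners $-H_{\le\tau}(\Pi-\Pi_\tau)$.

Each corner has norm at most $\gamma$. Indeed, if $d$ lies in the range of $\Pi-\Pi_\tau$, then $Dd=0$ and every informed linear controller has $z_{\le\tau}=0$. Its regret is thus at least $\|H_{\le\tau}d\|^2$.

Each corner has rank at most $2n$. Let $P$ be the coordinate projection onto $(w_{\le\tau},v_{\le\tau})$. It suffices to show that $P(\Pi-\Pi_\tau)$ and $H_{\le\tau}(I-P)$ both have rank at most $n$.
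\begin{itemize}
\item The range of $\Pi-\Pi_\tau$ is spanned by the vectors $(I-\Pi_\tau)\varphi$, where $\varphi^\top$ is a row of $[L\ \ I]$ at a time after $\tau$. Since $P\Pi_\tau=\Pi_\tau P=\Pi_\tau$, we have $P(I-\Pi_\tau)\varphi=(I-\Pi_\tau)P\varphi$. Later readings depend on $Pd$ only through the uncontrolled state at time $\tau+1$, so the vectors $P\varphi$ span at most $n$ dimensions.
\item Suppose $Pd=0$. By dynamic programming, the clairvoyant inputs $u_{\le\tau}$ minimize a fixed positive definite quadratic form plus $\lambda^\top x_{\tau+1}$, where $\lambda\in\mathbb R^n$ depends on the later disturbances. They therefore lie in a fixed space of dimension at most $n$. So does $H_{\le\tau}d=(\Delta u)_{\le\tau}$.
\end{itemize}
Lemma \ref{lem:trunc} now gives $\|E^0\|\le\Lambda\gamma$, and \eqref{eq:E} proves the claim about LQG.

\emph{The second controller.} Let $X$ be given by the proof of Theorem \ref{thm:hinf} with $Z=0$. Its error matrix $E^1=(X-H)\Pi$ satisfies
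\[
\|E^1_{\le t}\|\le g_t:=\max_{s\le t}\|H_{\le s}(I-\Pi_s)\| .
\]
The orthogonal splitting $I-\Pi_s=(\Pi-\Pi_s)+(I-\Pi)$ shows that $g_t^2\le\gamma^2+\beta^2$.

\emph{Switching.} Put $\ell_t=\|E^0\Pi_t\|$. Block row $s$ of $E^0\Pi_t$ is $H_s(\Pi_s-\Pi_t)$ for $s\le t$ and zero for $s>t$. Thus $\ell_t$ and $g_t$ can both be computed at time $t$. Define $K$ by
\[
z_t=\begin{cases}H_t\Pi_td&\text{if }\ell_t\le g_t,\\ X_td&\text{otherwise.}\end{cases}
\]
Both sequences are nondecreasing; call their final values $\ell$ and $g$.

Let $\tau$ be the last time at which the first case occurs. The rows taken from $E^0$ have squared norm at most
\[
\|E^0_{\le\tau}\|^2\le\|E^0\Pi_\tau\|^2+\|H_{\le\tau}(\Pi-\Pi_\tau)\|^2\le\ell_\tau^2+g_\tau^2\le2g^2,
\]
and also at most $\ell^2$. If the second case occurs, let $\tau'$ be the last time it does. The rows taken from $E^1$ have norm at most $g_{\tau'}\le\min\{g,\ell\}$. With $\mu=\min\{\beta,\Lambda\gamma\}$, the error matrix of $K$ therefore satisfies
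\[
\|E\|^2\le3\min\{g,\ell\}^2\le3(\gamma^2+\mu^2).
\]
We have $\mu^2\le\beta\mu$ and, since $\Lambda\ge1$, also $\beta\gamma\le\gamma^2+\beta\mu$. By \eqref{eq:E},
\[
\rho\le3(\gamma^2+\mu^2)+\sqrt3\,\beta(\gamma+\mu)\le(3+\sqrt3)\gamma^2+(3+2\sqrt3)\beta\mu .\qedhere
\]
\end{proof}

\section{A matching lower bound}

Theorem \ref{thm:example} exhibits regret of order $\bopt\gopt$. To gain a further factor $q\asymp\min\{n,\log T\}$, we combine three devices. Weak readings revise the estimates of past targets on $q$ time scales, and these revisions add up. Packet losses attach a random sign to each target just after the controller has acted on it, so that an uninformed controller cannot offset the revisions. Additional targets, built from Haar vectors, allow an informed controller to cancel the cross term in \eqref{eq:reg} almost exactly. The construction needs only $O(q)$ states. We now state our main result.

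\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all $n\ge7$, $T\ge16$ and $\beta,\gamma>0$. There is a time-varying plant with $n$ states, horizon $T$ and a scalar input, together with a finite family of schedules obtained from one known scalar schedule by packet losses, such that:
\begin{enumerate}
\item every schedule in the family has $\gopt\le\gamma$ and $\bopt\le\beta$;
\item every uninformed controller has, on some schedule in the family, regret level at least $c\,(\gamma^2+\beta\min\{\beta,\gamma n,\gamma\log T\})$.
\end{enumerate}
Together with Theorem \ref{thm:upper}, this gives, in the same range of parameters,
\[
\mathcal R(n,T,\beta,\gamma)=\Theta\big(\gamma^2+\beta\min\{\beta,\gamma n,\gamma\log T\}\big).
\]
\end{theorem}

Let $q\ge2$ and $k=2^q$. The dyadic intervals are the sets obtained by repeatedly halving $\{1,\ldots,k\}$. For a dyadic interval $\mathcal J$ with $|\mathcal J|\ge2$, the Haar vector $h_{\mathcal J}$ equals $|\mathcal J|^{-1/2}$ on the left half of $\mathcal J$, equals $-|\mathcal J|^{-1/2}$ on the right half, and vanishes elsewhere. These $k-1$ vectors and $a=k^{-1/2}(1,\ldots,1)^\top$ form an orthonormal basis of $\mathbb R^k$.

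\begin{lemma}\label{lem:matrix}
There is a $k\times k$ matrix $Y$, with strictly upper triangular part $W$, such that:
\begin{enumerate}
\item[(i)] $\|Y\|\le5$ and $a^\top Y=0$;
\item[(ii)] $\|W\|\le q/2$ and $a^\top Wa=(q-1)/8$;
\item[(iii)] column $t$ of $W$ is constant on every dyadic interval $\mathcal J$ with $\max\mathcal J<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s<t\le k/2$, let $W_{st}$ be the reciprocal of the size of the smallest dyadic interval containing $s$ and $t$. Let all other entries be zero. A dyadic interval which meets $\mathcal J$ and contains $t\notin\mathcal J$ must contain $\mathcal J$. This proves (iii).

Group the entries by the size of the interval. There are $q-1$ sizes, and each contributes a direct sum of rank-one blocks of norm $1/2$. An interval of size $m$ contributes $m/(4k)$ to $a^\top Wa$, so each size contributes $1/8$. This proves (ii).

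Since $0\le W_{st}\le1/(t-s)$ for $s<t$, all corners have norm at most $\pi$. By Arveson's formula, the leading $k/2\times k/2$ block of $W$ is the strictly upper triangular part of a matrix $Y_0$ with $\|Y_0\|\le\pi$. The matrix $Y=\left[\begin{smallmatrix}Y_0&0\\-Y_0&0\end{smallmatrix}\right]$ satisfies (i).
\end{proof}

\begin{lemma}\label{lem:plant}
Let $q\ge2$, $k=2^q$ and $0<\epsilon\le1/q$. There is a plant with $2q+3$ states, horizon $4k$ and a scalar input, and there are loss patterns $C^\sigma$, $\sigma\in\{\pm1\}^k$, of one scalar schedule, such that $\gopt(C^\sigma)\le8\epsilon$ and $\bopt(C^\sigma)\le2$ for all $\sigma$, while
\[
\max_\sigma\rho(K,C^\sigma)\ge\epsilon q/48
\]
for every uninformed controller $K$.
\end{lemma}

\begin{proof}
\emph{The plant.} Take $W,Y$ from Lemma \ref{lem:matrix}, and set
\[
M=\epsilon^{-2}\ge4,\qquad S=M^4+M^2+1,\qquad \nu=1-1/S,\qquad \kappa=M^4/S\in[1/2,1].
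\]
Let $V$ be upper triangular with $V^\top V=I-\epsilon^2\nu W^\top W$, and put $\Gamma=\epsilon V^{-\top}W^\top$. Since $\epsilon\|W\|\le1/2$, the matrix $V$ exists and $\|\Gamma\|^2\le1/3$. Note that $\Gamma$ is strictly lower triangular.

Time $0$ is followed by rounds $s=1,\ldots,k$. Let $f_s,f'_s$ be two coordinates of $w$ at the step preceding round $s$, and put $\eta_s=Mf'_s$. Round $s$ consists of the following steps.
\[
\begin{array}{l|c|c}
\text{step}&\text{target}&\text{sensor}\\\hline
\text{(a)}&f_s&(\Gamma\eta)_s\\
\text{(b)}&0&M(\eta_s-f_s)\\
\text{(c)}&0&M(\eta_s+f_s)\\
\text{(d) one step for each $h_{\mathcal J}$ with $\max\mathcal J=s$}&h_{\mathcal J}^\top\eta&0
\end{array}
\]
There are $1+3k+(k-1)=4k$ steps in total. In round $s$, the schedule $C^\sigma$ loses packet (c) if $\sigma_s=1$ and packet (b) if $\sigma_s=-1$.

\emph{The number of states.} The set $\{1,\ldots,s-1\}$ is a disjoint union of at most $q$ maximal dyadic intervals. By (iii), the corner $W_{12}=W^{(s-1)}$ has rank at most $q$. Partition $W$ and $V$ into $2\times2$ blocks at this index. The definition of $V$ gives $V_{11}^\top V_{12}=-\epsilon^2\nu W_{11}^\top W_{12}$, and hence
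\[
(WV^{-1})_{12}=(W_{12}-W_{11}V_{11}^{-1}V_{12})V_{22}^{-1}
=\big(I+\epsilon^2\nu W_{11}V_{11}^{-1}V_{11}^{-\top}W_{11}^\top\big)W_{12}V_{22}^{-1}.
\]
So the sensor signals (a) from round $s$ onward depend on $\eta_1,\ldots,\eta_{s-1}$ through at most $q$ linear functions. The targets (d) from round $s$ onward depend on these variables only through their sums over the maximal dyadic intervals, which gives at most $q$ more. Adding $f_s$, $\eta_s$ and the state $r$, we see that $2q+3$ states suffice throughout round $s$.

\emph{Symmetry.} In each round with $\sigma_s=-1$, negate $f_s$ and exchange the measurement noises at steps (b) and (c). This orthogonal change of $d$ turns the delivered readings of $C^\sigma$ into those of $C^{(1,\ldots,1)}$, and multiplies target (a) of round $s$ by $\sigma_s$. The informed controller below does not act at steps (b) and (c). It therefore suffices to bound $\gopt$ and $\bopt$ when all $\sigma_s=1$, which we assume until the last paragraph of the proof.

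\emph{The estimates.} Collect the readings at steps (a) and (b) into
\[
y^a=\Gamma\eta+v^a,\qquad y^b=M(\eta-f)+v^b .
\]
All other readings are pure noise. The vector $y^b$ has covariance $SI$, and the estimates of $f$ and $\eta$ based on $y^b$ alone are
\[
\bar f=-My^b/S,\qquad \bar\eta=M^3y^b/S .
\]
The residual $\eta-\bar\eta$ has covariance $\nu I$, and its cross-covariance with $f$ is $\kappa I$. Define
\[
b=V^\top(y^a-\Gamma\bar\eta)=\epsilon W^\top(\eta-\bar\eta)+V^\top v^a .
\]
By triangularity, $b_s$ is known at step (a) of round $s$. The vector $b$ has covariance $I$ and is uncorrelated with $y^b$, and $(y^b,b)$ is an invertible linear function of $(y^b,y^a)$. Therefore
\begin{equation}\label{eq:est}
\hat f=\bar f+\kappa\epsilon Wb,\qquad \hat\eta=\bar\eta+\nu\epsilon Wb,\qquad
\|b\|\le\|d\|,\qquad \|\bar f\|\le\|d\|/M .
\end{equation}
The readings vanish on $(I-\Pi)d$, so $\tilde\eta-\tilde f=-\tilde v^b/M$. Since $f$ and $v^b$ are coordinates of $d$,
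\begin{equation}\label{eq:res}
\|\tilde f\|\le\|d\|,\qquad \|\tilde\eta-\tilde f\|\le\|d\|/M .
\end{equation}
In particular $\|Dd\|^2\le\|\tilde f\|^2+\|\tilde\eta\|^2\le4\|d\|^2$, so $\bopt\le2$.

\emph{An informed controller.} Let $p=\kappa\epsilon Yb$. At step (a) of round $s$, play $z=\kappa\epsilon((W-Y)b)_s$. At the step belonging to $\mathcal J$, play $z=h_{\mathcal J}^\top(\hat\eta+p)$. At all other steps, play zero.

The first rule is causal because $W-Y$ is lower triangular. For the second, (iii) shows that the entries of $h_{\mathcal J}^\top W$ and $h_{\mathcal J}^\top Y$ vanish in all columns $t>\max\mathcal J$. By \eqref{eq:est}, this rule also uses only readings already received.

The error $e$ equals $-p-\bar f$ on steps (a), equals $h_{\mathcal J}^\top p$ on steps (d), and vanishes elsewhere. By (i) we have $a^\top p=0$, so $p=\sum_{\mathcal J}(h_{\mathcal J}^\top p)h_{\mathcal J}$. It follows that
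\[
\|e\|^2=\|p+\bar f\|^2+\|p\|^2,\qquad
\langle e,Dd\rangle=\langle p,\tilde\eta-\tilde f\rangle-\langle\bar f,\tilde f\rangle .
\]
For $\|d\|=1$ we have $\|p\|\le5\epsilon$. Using \eqref{eq:est}, \eqref{eq:res} and $\epsilon\le1/2$,
\[
\reg\le(5\epsilon+\epsilon^2)^2+25\epsilon^2+2(5\epsilon^3+\epsilon^2)\le64\epsilon^2 .
\]
Thus $\gopt\le8\epsilon$.

\emph{Uninformed controllers.} Let $d'$ be the unit vector representing the linear functional $d\mapsto a^\top b$. Then $\Pi d'=d'$. On $d'$ we have $b=a$, and all readings other than $y^a$ vanish. Let $d''$ have $f=a$, $f'=a/M$ and $v^a=-\Gamma a$, with all other coordinates zero. On $d''$ we have $\eta=a$ and every reading vanishes, so $\Pi d''=0$. The instance $d=d'+d''$ satisfies
\[
\|d\|^2\le1+\big(1+\tfrac1{16}+\tfrac13\big)\le3,\qquad
\hat f=\kappa\epsilon Wa,\qquad \tilde f=\tilde\eta=a .
\]
Since $h_{\mathcal J}^\top a=0$, the vector $Dd$ equals $a$ on steps (a) and vanishes elsewhere.

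Now draw $\sigma$ uniformly at random, and transport this instance to $C^\sigma$ by the symmetry above. The readings at steps (a) do not depend on $\sigma$, and all other readings are zero. Let $K$ be uninformed. We may assume that its regret level is finite on every $C^\sigma$, so that its actions are integrable. Its action $z^a_s$ at step (a) of round $s$ depends only on $\sigma_1,\ldots,\sigma_{s-1}$ and its private randomness, so $\mathbb E[\sigma_sz^a_s]=0$. By \eqref{eq:reg} and (ii),
\[
\mathbb E[\reg]\ge-2\,\mathbb E\sum_{s=1}^k\big(z^a_s-\sigma_s\kappa\epsilon(Wa)_s\big)\sigma_sa_s
=2\kappa\epsilon\,a^\top Wa\ge\frac{\epsilon q}{16}.
\]
Some $\sigma$ attains at least this average, and $\|d\|^2\le3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Unused states and idle steps do not affect the bounds in our examples, so it suffices to use at most $n$ states and at most $T$ steps. Apply Lemma \ref{lem:plant} with
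\[
q=\min\left\{\left\lfloor\frac{n-3}2\right\rfloor,\ \lfloor\log_2T\rfloor-2\right\}\ge2,\qquad
\epsilon=\min\left\{\frac{\gamma}{4\beta},\ \frac1q\right\},
\]
and multiply the targets by $\beta/2$. Every schedule in the family then has $\bopt\le\beta$ and $\gopt\le4\beta\epsilon\le\gamma$. On one of them, the regret level of any given uninformed controller is at least
\begin{equation}\label{eq:first}
\frac{\beta^2\epsilon q}{192}\ge\frac{\beta\min\{\beta,\gamma q\}}{768}.
\end{equation}

For the term $\gamma^2$ we use a second plant with a single schedule. It stores one coordinate $\xi$ of $w_0$, has target $\zeta_1=\gamma\xi$, and has the reading $y_2=N\xi+v_2$, where $N=\max\{1,\gamma/\beta\}$. Here $\bopt=\gamma/\sqrt{1+N^2}\le\beta$, and the zero controller shows that $\gopt\le\gamma$. Let $d$ be the unit vector with $(\xi,v_2)=(N,1)/\sqrt{1+N^2}$. Then $Dd=0$, and any causal controller with finite regret level plays $z_1=0$, as in Theorem \ref{thm:example}. Its regret is at least $\gamma^2N^2/(1+N^2)\ge\gamma^2/2$.

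Choose whichever plant gives the larger bound. The maximum of \eqref{eq:first} and $\gamma^2/2$ is at least $(\gamma^2+\beta\min\{\beta,\gamma q\})/770$, and $q$ is at least a universal constant times $\min\{n,\log T\}$.
\end{proof}

\end{document}
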